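# Fictitious Play for Mean Field Games: Uniqueness of the Continuous Time Process and Convergence of Its Best Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous time Fictitious Play asks the population to play *a* best response to its past average. In a finite Mean Field Game, best responses can be tied at all times, and the known $O(1/t)$ bound on the exploitability holds whichever one is chosen. We ask whether there is a choice at all, and what is actually played. In strongly monotone games with real-analytic rewards, with or without common noise, we prove that each initial policy generates exactly one trajectory. No potential structure or genericity is assumed. The statement fails for $C^\infty$ rewards, already with five states. We then show that, after a finite time, the best response is a Newton step towards the equilibrium. Its own exploitability is $O(1/t^2)$, and it is an exact Nash equilibrium when the rewards are affine.

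## 1 Introduction

Mean Field Games (MFGs) [13, 16] describe large populations of interacting players, and Fictitious Play is a standard way to learn their equilibria [5]. Perrin et al. [21] studied it in continuous learning time for finite MFGs, including games with common noise. Under monotonicity, they showed that the exploitability of the averaged policy is $O(1/t)$.

Their process is driven by a best response $\pi^{\mathrm{BR},t}$ that is left unspecified. The Lyapunov argument does not need to know which one is used. Yet the best responses form a face of a polytope, and if the equilibrium is mixed, this face is eventually never a single point (Theorem 3). Two questions follow. **Does the initial policy determine the process, or can players steer it by breaking ties? And is the policy played at time $t$, as opposed to the average, close to equilibrium?**

There are reasons to expect negative answers. Best response dynamics can have several solutions [7, 10]. For differential variational inequalities, the class to which the process belongs, the available uniqueness theorem requires a symmetric Jacobian, and positive definiteness is known to be insufficient [24]. In game terms, uniqueness seems to require a potential, which is the assumption that [21] set out to avoid. Moreover, deterministic best responses cannot converge to a mixed equilibrium.

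We make three contributions for strongly monotone games.

1. For analytic rewards the trajectory is unique. The discrete algorithm with small steps follows it, whatever the tie-breaking rule.
2. For $C^\infty$ rewards there can be a continuum of trajectories, from an open set of initial policies.
3. The best responses converge at the optimal rate $O(1/t^2)$. The exploitability of the average is asymptotic to $c/t$, is asymptotic to $c/t^2$, or vanishes after a finite time.

## 2 Background on Finite Mean Field Games

**Model:** We use the setting of [21]. The state space, the action space, the horizon $N$ and the range of the common noise $\xi$ are finite. Transitions $p(x'|x,a,\xi)$ do not depend on the population, and the reward is $\tilde r(x,a,\xi)+\bar r(x,\mu,\xi)$. A policy $\pi(a|x,\Xi)$ depends on the noise history $\Xi$ and induces a flow $\mu^\pi(x|\Xi)$. We keep only histories with $P(\Xi)>0$, and only pairs $(x,\Xi)$ that some policy reaches. Set
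$$\langle f,g\rangle=\sum_{\Xi}P(\Xi)\sum_x f(x|\Xi)g(x|\Xi),\qquad R(\mu)(x|\Xi)=\sum_\xi P(\xi|\Xi)\,\bar r(x,\mu(\cdot|\Xi),\xi),$$
and let $|\cdot|$ be the associated norm.

**Outcomes:** The *outcome* of $\pi$ is $w=(\mu^\pi,\ell^\pi)$, where $\ell^\pi$ is the expected sum of the rewards $\tilde r$. Outcomes are linear images of state-action occupancy measures, so they form a polytope $\mathcal K$. For $w=(\nu,\ell)$ we write $Mw=\nu$. The payoff of $w$ against a flow $\mu$ is
$$J(w,\mu)=\ell+\langle R(\mu),Mw\rangle .$$
Let $\mathcal M=M\mathcal K$, and let $E$ be the linear space parallel to $\operatorname{aff}\mathcal M$.

**Best response and exploitability:** The set $\mathrm{BR}(\mu)=\arg\max_{\mathcal K}J(\cdot,\mu)$ is a face of $\mathcal K$. The map $M$ is injective on its affine hull, since $J(\cdot,\mu)$ is constant there. The exploitability is $\phi(w)=\max_{v\in\mathcal K}J(v,Mw)-J(w,Mw)$, and an equilibrium is a zero of $\phi$.

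**Strongly monotone games:** To allow the reward $-\log\mu(x)$, we let $R$ be of class $C^2$ on a convex set $U$ that is open in $\operatorname{aff}\mathcal M$ and meets $\mathcal M$. Put $\mathcal K_U=\{w\in\mathcal K:Mw\in U\}$. We call the game *strongly monotone* if:

- **(S1)** for some $\lambda>0$, $\langle DR(\mu)h,h\rangle\le-\lambda|h|^2$ for all $\mu\in U\cap\mathcal M$ and $h\in E$;
- **(S2)** the sets $\{w\in\mathcal K_U:\phi(w)\le c\}$ are compact.

Condition (S2) is automatic when $U\supset\mathcal M$. Such a game has a unique equilibrium outcome $w^*$, with flow $\mu^*$ (Appx. A). We write
$$G(w)=J(w^*,\mu^*)-J(w,\mu^*)\ge 0$$
for the loss of $w$ against the equilibrium.

**Continuous time Fictitious Play:** The averaging rule of [21] averages occupancy measures, hence outcomes. A *trajectory* is therefore a locally Lipschitz map $t\mapsto\bar w^t\in\mathcal K_U$, for $t\ge1$, such that
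$$\beta^t:=\frac{d}{dt}\big(t\bar w^t\big)\in\mathrm{BR}(\bar\mu^t)\quad\text{for a.e. }t,\qquad \bar\mu^t:=M\bar w^t. \tag{1}$$
Here $\bar w^t$ is the outcome of the averaged policy $\bar\pi^t$, and $\beta^t$ is that of $\pi^{\mathrm{BR},t}$. We write $u^t=M\beta^t$ and $\phi_1=\phi(\bar w^1)$. Trajectories exist from every point of $\mathcal K_U$ (Appx. A).

**The tie game:** Given $\mu\in U\cap\mathcal M$, restrict the players to $\mathrm{BR}(\mu)$ and replace $R$ by its linearization at $\mu$. An equilibrium of this game is a point $\beta\in\mathrm{BR}(\mu)$ with
$$\langle DR(\mu)(M\beta-\mu),\,Mv-M\beta\rangle\le0\qquad\forall v\in\mathrm{BR}(\mu).$$
An affine variational inequality with a coercive linear part has exactly one solution on any nonempty closed convex set [15, Ch. II]. So there is exactly one such point, denoted $\mathcal N(\mu)$. It is the Newton step [14] for the game restricted to the tied policies.

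## 3 Uniqueness of Continuous Time Fictitious Play

**Theorem 1.** *Let the game be strongly monotone, with $R$ real-analytic on $U$. Then exactly one trajectory starts from each $\bar w^1\in\mathcal K_U$. For every $t_0\ge1$, it is analytic on some interval $[t_0,t_0+\varepsilon]$, and the right derivative of $t\bar w^t$ at $t_0$ is $\mathcal N(\bar\mu^{t_0})$.*

The proof is in Appendix B. Flows, payoffs and exploitabilities are thus determined. The policy itself need not be, since two actions may have the same effect.

It is easy to see that every trajectory satisfies $\beta^t=\mathcal N(\bar\mu^t)$ almost everywhere. This does not give uniqueness, because $\mathcal N$ is discontinuous. A trajectory could leave a tie along a spiral with infinitely many switches just after $t_0$. We exclude this with a variant of the exploitability: the regret that one trajectory's best response suffers against the average of another.

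The theorem identifies the small step limit of the discrete algorithm. Give the initial policy weight $k$ by setting $\bar w_k=\bar w^1$, and iterate
$$(j+1)\bar w_{j+1}=j\bar w_j+\beta_j\qquad(j\ge k).$$
Here $\beta_j\in\mathcal K$ is any response to $M\bar w_j$ whose payoff is within $\eta$ of optimal. It is arbitrary if $M\bar w_j\notin U$.

**Corollary 1.** *Under the assumptions of Theorem 1, $\sup_{j\ge k}|\bar w_j-\bar w^{j/k}|\to0$ as $k\to\infty$ and $\eta\to0$, uniformly over all choices of the $\beta_j$.*

The proof is in Appendix C. The next result shows that smoothness cannot replace analyticity.

**Theorem 2.** *There is a strongly monotone MFG with five states, horizon $1$ and $C^\infty$ rewards in which every initial policy close enough to the uniform one generates a continuum of trajectories.*

The construction is in Appendix D. Corollary 1 also fails in this game. Indeed, any trajectory is reproduced exactly by the choices $\beta_j=k\int_{j/k}^{(j+1)/k}\beta^t\,dt$, for which $\eta=O(1/k)$.

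## 4 Convergence of the Best Responses

This section does not need analyticity. Assume that $\mathcal K$ is not a single point. Let $L$ be a Lipschitz constant of $DR$ on the convex hull of $M\{\phi\le\phi_1\}$, which is a compact subset of $U\cap\mathcal M$. Let $\delta$ be the minimum of $G(w)+\frac\lambda2|Mw-\mu^*|^2$ over the union of the faces of $\mathcal K$ that do not contain $w^*$. This function vanishes only at $w^*$, so $\delta>0$. Set
$$T=\max\Big\{1,\ \frac{L\phi_1}{2\sqrt{\lambda^3\delta}}\Big\}+\frac{2\phi_1}{\delta}.$$

**Theorem 3.** *In a strongly monotone game, every trajectory has the following properties.*

*(i) For all $t\ge T$, the equilibrium $w^*$ is an exact best response to $\bar\mu^t$.*

*(ii) For a.e. $t\ge T$, the best response $\beta^t=\mathcal N(\bar\mu^t)$ satisfies*
$$|u^t-\mu^*|\le\frac{L}{2\lambda}|\bar\mu^t-\mu^*|^2,\qquad G(\beta^t)\le\frac{L^2}{16\lambda}|\bar\mu^t-\mu^*|^4 .$$
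*In particular, if $R$ is affine, then $\pi^{\mathrm{BR},t}$ is a Nash equilibrium for a.e. $t\ge T$.*

*(iii) We have $|\bar\mu^t-\mu^*|=O(t^{-1})$. Outside a null set of times, $|\beta^t-w^*|=O(t^{-2})$ and $\phi(\beta^t)=O(t^{-2})$.*

*(iv) Either $\phi(\bar w^t)\sim c/t$ for some $c>0$, or $\phi(\bar w^t)\sim c/t^2$ for some $c>0$, or $\phi(\bar w^t)=0$ for all $t\ge T$. If $G(\bar w^1)>0$, the first case holds with $c\ge G(\bar w^1)$.*

The proof is in Appendix E. The equilibrium may be degenerate, and it may lie on the boundary of $\mathcal K$.

The rate $1/t$ of [21] is thus exact as soon as the initial policy is suboptimal at equilibrium, but it only measures how slowly the average forgets early play. By (iii), the average of the best responses over $[t,2t]$ has exploitability $O(t^{-2})$.

## 5 Examples

The proofs use only that $\mathcal K$ is a polytope and that $M$ is linear. They therefore also cover the $\gamma$-discounted model of [21], and best response dynamics in population games, whenever (S1) and (S2) hold.

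### 5.1 Crowd Aversion

**Environment:** Take $\bar r(x,\mu)=-\log\mu(x)-\kappa\mu(x+1)$ on a discrete circle, with $0\le\kappa<1$. The case $\kappa=0$ is the interaction in the beach bar process of [21]. For $\kappa>0$, players also dislike the crowd ahead of them, and the Jacobian is not symmetric.

**Results:** Let $U$ be the set of positive elements of $\operatorname{aff}\mathcal M$. Then (S1) holds with $\lambda=1-\kappa$. A deviation to the uniform policy, whose flow $\mu^{\rm unif}$ is positive, gives $\phi(w)\ge\langle-\log Mw,\mu^{\rm unif}\rangle-C$. This yields (S2).

So the trajectory is unique, with or without common noise, and its best responses have exploitability $O(t^{-2})$. In the beach bar process, the uniform policy pays for a useless move at time $N$. Starting from it, the average has exploitability $\sim c/t$.

### 5.2 Choice Games

**Environment:** In a *choice game*, $N=1$, $\tilde r=0$, and each player picks her next state. Outcomes are then identified with distributions over the states. We start from the uniform one.

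**Results:** With rewards $(-\mu(1),-\mu(2))$, the exploitability is zero. With rewards $(-\mu(1),-\mu(2)-1)$, we get $\bar\mu^t(2)=1/(2t)$ and $\phi(\bar w^t)=1/(2t^2)$. All three cases of Theorem 3(iv) therefore occur.

Now take the rewards $(-\mu(1),\,-\mu(2)-\mu(2)^2,\,-\mu(3)-5)$. State 3 is dominated, so $\bar\mu^t(3)=1/(3t)$. By Theorem 3(i), states 1 and 2 are tied after time $T$. This gives $\bar\mu^t(2)=\sqrt{2-1/(3t)}-1$, and hence
$$u^t(2)=\sqrt2-1+\frac{\sqrt2}{288\,t^2}+O(t^{-3}).$$
The payoff gap between states 1 and 2 under $u^t$ is then of order $t^{-2}$, and so is $\phi(\beta^t)$. The exponent in Theorem 3(iii) is optimal.

## 6 Related Work

**Rates for Fictitious Play:** The $O(1/t)$ bound is due to Harris [9] for zero-sum games, to Hofbauer and Sandholm [11] for monotone population games, and to [21] for MFGs. Hofbauer [10] showed that best response paths reach an interior evolutionarily stable state of a matrix game in finite time. Theorem 3 extends this to nonlinear rewards and boundary equilibria, where finite time convergence of the average fails and is replaced by a Newton phase.

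In discrete time, convergence can be slow in zero-sum games [1, 6]. Hough [12] proved convergence for monotone $C^1$ operators. Harks [8] obtained the rate $O(1/j)$ for the averaged iterates on polytopes when the Jacobian is coercive, using the rescaled error that also appears in Appendix E. Those results concern the average, not the best responses or the uniqueness of the trajectory.

**Uniqueness of best response dynamics:** Uniqueness is known for zero-sum games under a transversality condition [25], and for almost every initial condition in almost every finite potential game [26]. Stewart [24] proved it for differential variational inequalities with a symmetric positive definite Jacobian, which corresponds to potential games. To our knowledge, Theorem 1 is the first result that covers all analytic strongly monotone games and all initial conditions.

**Nonsmooth dynamics:** Several of our tools come from this field.

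- The tie game is a form of Utkin's equivalent control [27].
- Solving complementarity problems order by order is classical [17, 23]. It gives uniqueness among piecewise analytic solutions, which does not exclude other solutions [22].
- Building an analytic solution and then comparing every solution with it is the strategy of Percivale [20] and Ballard [3] in impact mechanics, where the symmetric mass matrix supplies the comparison.
- A Lyapunov function is used to prove uniqueness for Nash flows over time in [19].
- Spiral counterexamples go back to [4, 18, 24]. Theorem 2 adapts them to games, with a cyclic matrix of the kind used in [4].

The new ingredient in Theorem 1 is the comparison in Property 4, which needs no symmetry.

## 7 Conclusion

In analytic strongly monotone MFGs, the freedom to choose a best response in continuous time Fictitious Play is only apparent. The process has one trajectory, and it resolves each tie by solving a linearized game. After a finite time this is a Newton step, so current play converges faster than the average.

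We do not know whether strict monotonicity suffices in Theorem 1. Plain monotonicity does not, as $r\equiv0$ shows. We also have no rate in Corollary 1.

## Broader Impact

This work is theoretical, and the rate $O(1/t^2)$ should not be read as a faster algorithm. The time $T$ can be very large, and computing $\mathcal N$ means solving a game. Continuous time guarantees include this work, which a discrete method must carry out through many best responses.

## References

[1] J. Abernethy, J. Lazarsfeld, A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

[2] J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.

[3] P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Arch. Ration. Mech. Anal.*, 2000.

[4] A. Bernard, A. El Kharroubi. Régulations déterministes et stochastiques dans le premier orthant de $\mathbb R^n$. *Stochastics Stochastics Rep.*, 1991.

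[5] P. Cardaliaguet, S. Hadikhanloo. Learning in mean field games: the fictitious play. *ESAIM COCV*, 2017.

[6] C. Daskalakis, Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*, 2014.

[7] I. Gilboa, A. Matsui. Social stability and equilibrium. *Econometrica*, 1991.

[8] T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026. See also arXiv:2609.18342.

[9] C. Harris. On the rate of convergence of continuous-time fictitious play. *Games Econ. Behav.*, 1998.

[10] J. Hofbauer. Stability for the best response dynamics. Preprint, 1995.

[11] J. Hofbauer, W. Sandholm. Stable games and their dynamics. *J. Econ. Theory*, 2009.

[12] M. Hough. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.

[13] M. Huang, R. Malhamé, P. Caines. Large population stochastic dynamic games. *Commun. Inf. Syst.*, 2006.

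[14] N. Josephy. Newton's method for generalized equations. Technical report, University of Wisconsin, 1979.

[15] D. Kinderlehrer, G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.

[16] J.-M. Lasry, P.-L. Lions. Mean field games. *Jpn. J. Math.*, 2007.

[17] Y. Lootsma, A. van der Schaft, M. K. Çamlıbel. Uniqueness of solutions of linear relay systems. *Automatica*, 1999.

[18] A. Mandelbaum. The dynamic complementarity problem. Unpublished, 1989.

[19] N. Olver, L. Sering, L. Vargas Koch. Continuity, uniqueness and long-term behavior of Nash flows over time. *FOCS*, 2021.

[20] D. Percivale. Uniqueness in the elastic bounce problem. *J. Differential Equations*, 1985.

[21] S. Perrin, J. Perolat, M. Laurière, M. Geist, R. Elie, O. Pietquin. Fictitious play for mean field games: continuous time analysis and applications. *NeurIPS*, 2020.

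[22] A. Pogromsky, W. Heemels, H. Nijmeijer. On solution concepts and well-posedness of linear relay systems. *Automatica*, 2003.

[23] A. van der Schaft, J. M. Schumacher. Complementarity modeling of hybrid systems. *IEEE Trans. Automat. Control*, 1998.

[24] D. Stewart. Uniqueness for index-one differential variational inequalities. *Nonlinear Anal. Hybrid Syst.*, 2008.

[25] S. van Strien. A new class of Hamiltonian flows with random-walk behavior originating from zero-sum games and fictitious play. arXiv:0906.2058, 2009.

[26] B. Swenson, R. Murray, S. Kar. On best-response dynamics in potential games. *SIAM J. Control Optim.*, 2018.

[27] V. Utkin. *Sliding Modes in Control and Optimization*. Springer, 1992.

## Appendix A: Basic Properties

In all appendices the game is strongly monotone, and $C$ denotes a constant that may change from line to line. Along a trajectory, define the regret of $v\in\mathcal K$ by
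$$g_v(t)=\max_{\mathcal K}J(\cdot,\bar\mu^t)-J(v,\bar\mu^t)\ge0 .$$

**Property 1.** *Along a trajectory defined on any interval, for a.e. $t$ and all $v\in\mathcal K$,*
$$t\,\dot g_v=\langle DR(\bar\mu)(u-\bar\mu),\,u-Mv\rangle. \tag{2}$$
*Moreover, $\beta^t=\mathcal N(\bar\mu^t)$ a.e., and $t\,\phi(\bar w^t)$ is nonincreasing.*

*Proof.* Take an interior time $t$ at which (1) holds and the locally Lipschitz function $\max J(\cdot,\bar\mu^t)$ is differentiable. If $v\in\mathrm{BR}(\bar\mu^t)$, then $g_v$ has a minimum at $t$, so $\dot g_v(t)=0$. For general $v$, write
$$g_v=g_{\beta^t}+J(\beta^t,\bar\mu)-J(v,\bar\mu)$$
with $\beta^t$ frozen, and use $t\dot{\bar\mu}=u-\bar\mu$. This gives (2).

The right side of (2) vanishes for $v\in\mathrm{BR}(\bar\mu^t)$, so $\beta^t=\mathcal N(\bar\mu^t)$. Finally, $\phi(\bar w^t)=g_{\bar w^t}(t)$ and $t\dot{\bar w}=\beta-\bar w$. As in [21], it follows that
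$$t\dot\phi=\langle DR(\bar\mu)(u-\bar\mu),u-\bar\mu\rangle-\phi\le-\phi.\qquad\square$$

**Property 2.** *A trajectory starts from every point of $\mathcal K_U$. There is a unique equilibrium $w^*$, and for $w\in\mathcal K_U$,*
$$\phi(w)\ \ge\ J(w^*,Mw)-J(w,Mw)\ \ge\ G(w)+\lambda|Mw-\mu^*|^2. \tag{3}$$
*For all $w\in\mathcal K$,*
$$|w-w^*|\le C\big(G(w)+|Mw-\mu^*|\big). \tag{4}$$

*Proof.* The map $\mathrm{BR}$ is upper semicontinuous with nonempty compact convex values. Differential inclusions with such right sides have local solutions [2, Ch. 2]. A solution of (1) stays in $\mathcal K$, because $t\bar w^t=\bar w^1+\int_1^t\beta$. By Property 1 it stays in the compact set $\{\phi\le\phi_1\}$, so it extends to all $t\ge1$.

Along it $\phi\to0$, so by (S2) an equilibrium $w^*$ exists. The middle term of (3) equals
$$G(w)-\langle R(Mw)-R(\mu^*),Mw-\mu^*\rangle,$$
and (S1) gives (3). For $w=(\nu,\ell)$ we have $\ell-\ell^*=-G(w)-\langle R(\mu^*),\nu-\mu^*\rangle$, which gives (4). Uniqueness follows from (3) and (4). $\square$

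## Appendix B: Uniqueness for Analytic Rewards

Fix $t_0$ and a point $\bar w^{t_0}\in\mathcal K_U$. Put $m=\bar\mu^{t_0}$, $F=\mathrm{BR}(m)$ and $Z(\mu)=R(\mu)-R(m)$. We use the time $s=\log(t/t_0)$ and denote $d/ds$ by a prime. The average flow $\mu(s)$ then solves $\mu'=u-\mu$ with $\mu(0)=m$.

For $\mu$ near $m$, vertices outside $F$ remain suboptimal, so $\mathrm{BR}(\mu)\subset F$. On $F$, the payoff $J(w,\mu)$ equals a constant plus $\langle Z(\mu),Mw\rangle$. Hence, for $\mu$ near $m$,
$$w\in\mathrm{BR}(\mu)\iff w\in F\ \text{ and }\ Mw\ \text{maximizes }\langle Z(\mu),\cdot\rangle\text{ over }MF. \tag{5}$$

**Property 3.** *If $R$ is analytic, there is a trajectory $\hat w$ from $\bar w^{t_0}$ that is analytic on some interval $0\le s\le\varepsilon$. Its best response at $s=0$ is $\mathcal N(m)$.*

*Proof.* **Step 1: a formal solution.** Let $u(s)=m+\sum_{k\ge0}u_ks^k$ be a formal series with $u_k\in E$. The equation $\mu'=u-\mu$ gives $\mu(s)=m+\sum_{k}m_ks^k$, with $m_0=0$ and $(k+1)m_{k+1}=u_k-m_k$. Write $Z(\mu(s))=s\sum_{k\ge0}z_ks^k$ and $B=DR(m)$. Then
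$$z_k=\frac{Bu_k}{k+1}+q_k(u_0,\dots,u_{k-1}),\qquad q_0=0, \tag{6}$$
for some functions $q_k$.

Start with $Q_0=MF-m\subset E$. Given the polyhedron $Q_k$, let $u_k\in Q_k$ be the unique solution of the coercive variational inequality
$$\langle z_k,h-u_k\rangle\le0\qquad\forall h\in Q_k,$$
where $z_k$ is given by (6). Let $\mathcal T_k$ be the polyhedral cone generated by $Q_k-u_k$, and set $Q_{k+1}=\mathcal T_k\cap z_k^\perp$. Note that $m+u_0=M\mathcal N(m)$.

**Step 2: truncations are optimal.** For $j\le k$, put
$$u^{j,k}(s)=\sum_{i=j}^ku_is^{i-j},\qquad z^{j,k}(s)=\sum_{i=j}^kz_is^{i-j}.$$
We claim that, for all small $s>0$, the point $u^{j,k}(s)$ lies in $Q_j$ and maximizes $\langle z^{j,k}(s),\cdot\rangle$ over it.

For $j=k$ this is the definition of $u_k$. Assume the claim for $j+1$, and write $a=u^{j+1,k}(s)$ and $b=z^{j+1,k}(s)$. Both are bounded as $s\to0$. Since $Q_{j+1}$ is a cone, $\langle b,a\rangle=0$ and $\langle b,\cdot\rangle\le0$ on $Q_{j+1}$.

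The polyhedron $Q_j$ coincides with $u_j+\mathcal T_j$ near $u_j$, and $a\in\mathcal T_j$. So $u_j+sa\in Q_j$ for small $s$. Each of the finitely many generators $h$ of $\mathcal T_j$ either satisfies $\langle z_j,h\rangle<0$ or belongs to $Q_{j+1}$. In both cases $\langle z_j+sb,h\rangle\le0$ for small $s$. Also $\langle z_j+sb,a\rangle=0$. Therefore $u_j+sa$ maximizes $\langle z_j+sb,\cdot\rangle$ over $u_j+\mathcal T_j\supset Q_j$. The claim follows by downward induction.

**Step 3: the series converges.** For a face $\Gamma$ of $Q_0$, let $\Gamma^\diamond$ be the polyhedral cone of all $z$ such that every point of $\Gamma$ maximizes $\langle z,\cdot\rangle$ over $Q_0$. By Step 2, the polynomial curve $(u^{0,k},z^{0,k})$ lies in the finite union of the polyhedra $\Gamma\times\Gamma^\diamond$ for small $s>0$. A polynomial has constant sign near $0^+$, so the curve lies in a single one of them for small $s>0$.

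Fix a face $\Gamma$ that serves for infinitely many $k$, and let $H$ be its direction space. Comparing coefficients gives
$$u_0\in\operatorname{aff}\Gamma,\qquad u_k\in H\ \ (k\ge1),\qquad z_k\perp H\ \ (k\ge0). \tag{7}$$
Since $B$ is negative definite on $H$, conditions (6) and (7) determine the sequence $(u_k)$ uniquely.

For $\mu$ near $m$, there is a unique $u_\Gamma(\mu)\in m+\operatorname{aff}\Gamma$ with $DR(\mu)(u_\Gamma(\mu)-\mu)\perp H$. It solves an invertible linear system, so it is analytic in $\mu$. Let $\hat\mu$ be the analytic solution of
$$\hat\mu'=u_\Gamma(\hat\mu)-\hat\mu,\qquad\hat\mu(0)=m,$$
and put $\hat u=u_\Gamma(\hat\mu)$. Then $Z(\hat\mu(s))\perp H$ for all $s$. So the Taylor coefficients of $(\hat u-m,\ Z(\hat\mu)/s)$ satisfy (6) and (7), and must be the $(u_k,z_k)$.

Evaluate any affine inequality defining $\Gamma\times\Gamma^\diamond$ along this analytic curve. Either its slack is identically zero, or the slack has a first nonzero Taylor coefficient. That coefficient is the same for all long enough truncations, so it is positive. The curve therefore lies in $\Gamma\times\Gamma^\diamond$ for small $s\ge0$.

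Let $\hat\beta(s)$ be the point of $F$ with $M\hat\beta=\hat u$. It is analytic in $s$, and $\hat\beta(s)\in\mathrm{BR}(\hat\mu(s))$ by (5). Solving $\hat w'=\hat\beta-\hat w$ with $\hat w(0)=\bar w^{t_0}$ gives the trajectory. $\square$

**Property 4.** *Every trajectory from $\bar w^{t_0}$ coincides with $\hat w$ for small $s\ge0$.*

*Proof.* Let $\mu,\beta,u,g_v$ refer to the given trajectory. We shrink $\varepsilon$ finitely many times below, starting with a choice such that $\beta(s)\in F$ for a.e. $s\le\varepsilon$.

**Step 1: two facts about $\hat w$.** By Carathéodory's theorem, there is an affinely independent set $S$ of vertices of $F$ such that $\hat\beta(s)$ is a strictly positive convex combination of $S$ along a sequence $s\downarrow0$. By analyticity,
$$\hat\beta(s)=\sum_{v\in S}\alpha_v(s)\,v,\qquad\sum_{v\in S}\alpha_v=1,$$
where the $\alpha_v$ are analytic on $[0,\varepsilon]$ and positive on $(0,\varepsilon]$. In particular, $S\subset\mathrm{BR}(\hat\mu(s))$. Let $k_v\ge0$ be the order of vanishing of $\alpha_v$ at $0$. Then
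$$\alpha_v'\le\Big(\frac{k_v}{s}+C\Big)\alpha_v,\qquad\text{and}\qquad\alpha_v'\le Cs^{k_v-1}\ \text{ if }k_v\ge1. \tag{8}$$

Next, let $v\in S$ and let $\tilde v$ be a vertex of $F$. The function $J(v,\hat\mu(s))-J(\tilde v,\hat\mu(s))$ is analytic, nonnegative and zero at $s=0$. It is therefore nondecreasing on $[0,\varepsilon]$. Differentiate it, and average over $v$ and $\tilde v$ with the weights that represent $\hat\beta(s)$ and $\beta(s)$. This gives
$$\langle DR(\hat\mu)(\hat u-\hat\mu),\,u-\hat u\rangle\le0\quad\text{a.e.} \tag{9}$$

**Step 2: a differential inequality.** Define
$$V=\sum_{v\in S}\alpha_vg_v,\qquad W(s)=V(s)+\frac\lambda2\int_0^s|u-\hat u|^2 .$$
Thus $V$ is the regret of $\hat\beta(s)$ against $\mu(s)$. The function $W$ is nonnegative and Lipschitz, and $W(0)=0$.

The difference $e=\mu-\hat\mu$ solves $e'=u-\hat u-e$ with $e(0)=0$. Each $v\in S$ is optimal against $\hat\mu$. By Cauchy–Schwarz and the local Lipschitz continuity of $R$,
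$$|e|\le\int_0^s|u-\hat u|\le C\sqrt{sW},\qquad g_v\le C|e|\le C\sqrt{sW}. \tag{10}$$
By (2),
$$V'=\sum_v\alpha_v'g_v+\langle DR(\mu)(u-\mu),u-\hat u\rangle .$$
Since $DR$ is locally Lipschitz,
$$DR(\mu)(u-\mu)=DR(\mu)(u-\hat u)+DR(\hat\mu)(\hat u-\hat\mu)+O(|e|).$$
Using (S1) and (9), the inner product in $V'$ is at most
$$-\lambda|u-\hat u|^2+C|e|\,|u-\hat u|\le-\frac\lambda2|u-\hat u|^2+C|e|^2 .$$
Together with (10), this gives
$$W'\le\sum_{v\in S}\alpha_v'g_v+CW\quad\text{a.e.} \tag{11}$$

**Step 3: induction on the order of vanishing.** We know that $W=O(s)$. Suppose that $W=O(s^n)$ for some $n\ge1$. We bound the terms of (11) in two ways.

- If $k_v\le n-1$, the first bound in (8) gives $\alpha_v'g_v\le\big(\frac{n-1}{s}+C\big)\alpha_vg_v$.
- If $k_v\ge n$, the second bound and (10) give $\alpha_v'g_v\le Cs^{n-1}s^{(n+1)/2}\le Cs^n$.

Since $\sum_v\alpha_vg_v\le W$, we obtain
$$W'\le\Big(\frac{n-1}{s}+C\Big)W+C_ns^n,$$
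where $C_n=0$ if $n>\max_vk_v$. Hence $\big(\exp(-Cs)\,s^{1-n}W\big)'\le C_ns$. Moreover $s^{1-n}W\to0$ as $s\to0$. Integrating gives $W\le C\,C_n\,s^{n+1}$.

The induction therefore reaches $n=1+\max_vk_v$, where it gives $W\equiv0$. So $u=\hat u$ a.e. Since $M$ is injective on $F$, also $\beta=\hat\beta$ a.e. $\square$

*Proof of Theorem 1.* Existence is Property 2. If two trajectories from $\bar w^1$ differ, let $t_0$ be the largest time such that they agree on $[1,t_0]$. By Properties 3 and 4, both equal $\hat w$ just after $t_0$, a contradiction. The same two properties, applied at an arbitrary $t_0$, give the remaining claims. $\square$

## Appendix C: The Discrete Algorithm

*Proof of Corollary 1.* Consider a sequence of runs with $k\to\infty$ and $\eta\to0$, whose initial points converge in $\mathcal K_U$. For each run, interpolate the values $j\bar w_j/k$ linearly between the times $t=j/k$. The derivatives of these curves lie in $\mathcal K$. Along a subsequence, the curves converge locally uniformly to some $t\bar w^t$, and their derivatives converge weakly to $\beta^t\in\mathcal K$.

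On any compact interval on which $\bar w^t\in\mathcal K_U$, we may pass to the limit in the $\eta$-optimality condition, because $J$ is affine in its first argument. This gives
$$\int\big[\max J(\cdot,\bar\mu^t)-J(\beta^t,\bar\mu^t)\big]\,dt=0 .$$
So the limit satisfies (1) until it leaves $\mathcal K_U$. By Property 1 and (S2), it never leaves. Theorem 1 now yields uniform convergence on bounded intervals of $t$.

For large times, fix $c>0$. We claim that there are $k_0$ and $\eta_0>0$ with the following property: if $j\ge k_0$, $\eta\le\eta_0$ and $\phi(\bar w_j)\le c$, then $\phi(\bar w_i)\le2c$ for $j\le i\le2j$, and $\phi(\bar w_{2j})\le c$. Otherwise, apply the compactness argument to a sequence of counterexamples, with $j$ in the role of $k$. The limit is a trajectory with $\phi\le c/t$, which contradicts the continuity of $\phi$.

Choose an integer $\tau>\phi_1/c$. For large $k$ and small $\eta$, convergence on $[1,\tau]$ gives $\phi(\bar w_{\tau k})\le c$. Iterating the claim gives $\phi(\bar w_j)\le2c$ for all $j\ge\tau k$. By (3) and (4), the set $\{\phi\le2c\}$ shrinks to $w^*$ as $c\to0$. It also contains $\bar w^t$ for $t\ge\tau$, which concludes the proof. $\square$

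## Appendix D: A Smooth Game with a Continuum of Trajectories

*Proof of Theorem 2.* **The game.** We use a choice game with states $\mathsf o,1,2,3,\mathsf c$. Write $\mu_\circ=(\mu(1),\mu(2),\mu(3))$ and $\mathbf 1=(1,1,1)$. Indices of the basis vectors $e_i\in\mathbb R^3$ are taken modulo 3. Define $A$ by $Ae_i=e_i+\frac32e_{i-1}$. Then
$$\langle Ah,h\rangle\ge\tfrac14|h|^2,\qquad A\big(\tfrac32e_{i-1}-e_i\big)=\tfrac94e_{i+1}-e_i. \tag{12}$$

For $n\ge1$, let $I_n=[3+\frac1{n+1},3+\frac1n]$. Let $\chi_n$ be the affine rescaling of one fixed smooth bump to a probability density supported inside $I_n$. Put $a_n=\epsilon(4/9)^n\chi_n$, with $\epsilon>0$ small enough that $a_n\le2/3$ for all $n$. Define $f:\mathbb R\to\mathbb R_+^3$ as follows:

- on $(-\infty,3]$, $f$ is $\frac14\mathbf 1$ times a smooth cutoff with values in $[0,1]$, equal to $1$ up to time $2$ and to $0$ near $3$;
- on $I_n$, $f=a_ne_{-n}$;
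- on $[4,\infty)$, $f=0$.

Each derivative of $\chi_n$ grows polynomially in $n$, so $f$ is $C^\infty$.

Set $Y(t)=\frac15\mathbf 1+\int_1^tf$, and $\psi(\kappa)=5\kappa\,AY\big(\frac1{5\kappa}\big)$ for $\kappa>0$. The function $\psi$ is linear on $(0,\frac1{20}]$, so it extends smoothly to $\mathbb R$. With $K=1+2\sup_{[0,1]}|\psi'|^2$, the rewards are
$$\bar r(\mathsf o,\mu)=0,\qquad\big(\bar r(i,\mu)\big)_{i=1,2,3}=\psi(\mu(\mathsf c))-A\mu_\circ,\qquad\bar r(\mathsf c,\mu)=-1-K\mu(\mathsf c).$$
By (12) and Young's inequality,
$$\langle DR(\mu)h,h\rangle\le-\tfrac18|h_\circ|^2-h(\mathsf c)^2 .$$
The coordinates of $h\in E$ sum to zero, so (S1) follows. Condition (S2) is automatic.

**The clock.** State $\mathsf c$ is never optimal, so $t\bar\mu^t(\mathsf c)$ is constant. Equation (1) is invariant under dilations of time. We may therefore start at a time $\tau$ such that $\bar\mu^t(\mathsf c)=1/(5t)$ for $t\ge\tau$. Put
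$$\zeta(t)=A\big(t\bar\mu^t_\circ-Y(t)\big).$$
Then state $i$ pays $-\zeta_i/t$, and $\dot\zeta=A(u_\circ-f)$. As the initial policy tends to the uniform one, $\tau\to1$ and $\zeta(\tau)\to0$.

**Reaching a tie.** Let $W$ be the maximum minus the mean of the four numbers $0,-\zeta_1,-\zeta_2,-\zeta_3$. It vanishes exactly when $\zeta=0$. For $t\le2$, the argument of Property 1 gives
$$\dot W=-\big\langle A(u_\circ-\tfrac14\mathbf 1),\,u_\circ-\tfrac14\mathbf 1\big\rangle .$$
If $W>0$, then $u$ gives no mass to one of the states $\mathsf o,1,2,3$. In that case $|u_\circ-\frac14\mathbf 1|^2\ge1/48$, so $\dot W\le-1/192$.

Hence $\zeta(2)=0$ for all initial policies near the uniform one. On $[2,3]$, play $u_\circ=f$, which keeps $\zeta=0$. Here and below, the remaining mass goes to $\mathsf o$.

**Branching.** Fix $\theta\in[0,1]$. On $I_n$, with $i=-n$, play in two phases. First play $u_\circ=\frac32a_ne_{i-1}$, until the integral of $\chi_n$ reaches $\theta$. Then play $u_\circ=f=a_ne_i$. After time $4$, play $\mathsf o$.

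By (12), $\dot\zeta=a_n(\frac94e_{i+1}-e_i)$ in the first phase, and $\dot\zeta=0$ in the second. The increment of $\zeta$ over $I_n$ is thus
$$\theta\epsilon\Big[(4/9)^{n-1}e_{-(n-1)}-(4/9)^ne_{-n}\Big].$$
These increments telescope, so $\zeta=\theta\epsilon(4/9)^ne_i$ at the left end of $I_n$.

In the first phase, $\zeta$ is a nonnegative combination of $e_i$ and $e_{i+1}$, so the states $\mathsf o$ and $i-1$ are optimal. In the second, $\zeta$ is a nonnegative multiple of $e_{i+1}$, so $\mathsf o$ and $i$ are optimal. After time $4$, $\zeta=\theta\epsilon e_3$, so $\mathsf o$ is optimal.

Every $\theta$ therefore gives a trajectory, and different values of $\theta$ give different flows at all times $t\ge4$. $\square$

## Appendix E: The Newton Phase

*Proof of Theorem 3.* Let $W(t)=t\,g_{w^*}(t)\ge0$. By (3), $g_{w^*}\le\phi(\bar w^t)$. With Property 1, this gives
$$W\le\phi_1,\qquad|\bar\mu^t-\mu^*|^2\le\frac{\phi_1}{\lambda t}. \tag{13}$$
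For a.e. $t$,
$$g_{w^*}=J(\beta,\bar\mu)-J(w^*,\bar\mu)=-G(\beta)+\langle R(\bar\mu)-R(\mu^*),u-\mu^*\rangle .$$
Adding (2) with $v=w^*$, we get
$$\dot W=-G(\beta)+\langle DR(\bar\mu)(u-\mu^*),u-\mu^*\rangle+\big\langle R(\bar\mu)+DR(\bar\mu)(\mu^*-\bar\mu)-R(\mu^*),\,u-\mu^*\big\rangle .$$
By (S1) and Taylor's formula,
$$\dot W\le-G(\beta)-\lambda|u-\mu^*|^2+\frac L2|\bar\mu-\mu^*|^2\,|u-\mu^*|. \tag{14}$$

**(i)** If $W(t)>0$, the face $\mathrm{BR}(\bar\mu^t)$ does not contain $w^*$. Hence $G(\beta)+\frac\lambda2|u-\mu^*|^2\ge\delta$. Young's inequality in (14), followed by (13), gives
$$\dot W\le-\delta+\frac{L^2}{8\lambda}|\bar\mu-\mu^*|^4\le-\delta+\frac{L^2\phi_1^2}{8\lambda^3t^2}.$$
The right side is at most $-\delta/2$ once $t\ge L\phi_1/(2\sqrt{\lambda^3\delta})$. Since $W\le\phi_1$, the function $W$ reaches zero by time $T$ and stays there.

**(ii)** For a.e. $t\ge T$, the left side of (14) is zero. Using $G\ge0$ gives the first bound. Maximizing the last two terms of (14) over $|u-\mu^*|$ gives the second. The identity $\beta^t=\mathcal N(\bar\mu^t)$ is in Property 1. If $R$ is affine, we may take $L=0$, and then $\beta^t=w^*$ by (4).

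**(iii)** Let $y=t(\bar\mu^t-\mu^*)$, so that $\dot y=u-\mu^*$. By (ii),
$$|\dot y|\le\frac{L}{2\lambda}\,\frac{|y|^2}{t^2}\qquad\text{for a.e. }t\ge T. \tag{15}$$
By (13), $|y|^2=O(t)$. So $|\dot y|=O(1/t)$ and $|y|=O(\log t)$. Substituting this into (15) shows that $|\dot y|$ is integrable. Thus $y$ converges to some $y_\infty\in E$, and $|\bar\mu^t-\mu^*|=O(1/t)$.

Now (ii) and (4) give $|\beta^t-w^*|=O(t^{-2})$. The function $\phi$ is Lipschitz near $w^*$ and vanishes there, so $\phi(\beta^t)=O(t^{-2})$.

**(iv)** By (i), for $t\ge T$,
$$\phi(\bar w^t)=J(w^*,\bar\mu^t)-J(\bar w^t,\bar\mu^t)=G(\bar w^t)-\frac{\langle DR(\mu^*)y_\infty,y_\infty\rangle+o(1)}{t^2}.$$
Since $G$ is affine,
$$tG(\bar w^t)=G(\bar w^1)+\int_1^tG(\beta).$$
This quantity is nonnegative and nondecreasing, and it is at most $\phi_1$ by (3). Let $c\ge G(\bar w^1)$ be its limit.

If $c>0$, then $\phi(\bar w^t)\sim c/t$. If $c=0$, then $G(\bar w^t)\equiv0$, and there are two cases.

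- If $y_\infty\ne0$, then $t^2\phi(\bar w^t)$ has a positive limit by (S1).
- If $y_\infty=0$, note that $y$ is bounded, so (15) gives $|\dot y|\le C|y|/t^2$. Gronwall's inequality backwards in time gives $|y(t)|\le\exp(C/T)\,|y_\infty|=0$ for all $t\ge T$. By (4), $\bar w^t=w^*$ for all $t\ge T$. $\square$
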